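# On Timed Regular Expressions for Convex Timed Languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite set of labelled timed words may be consistent with no timed regular expression (TRE, without intersection or renaming), because a positive example can be obscured by negative ones. We ask which target languages never produce such a sample. We answer this for timed automata with a convex language, in which the accepted timings of each event sequence form a convex set. For these automata three conditions are equivalent: every finite sample has a consistent TRE; one TRE defines the whole language; and the difference bound matrices of all faces of the language satisfy the Monge inequality. The TRE can be computed, and its constants are at most twice the largest constant of the automaton. The conditions are decidable, and PSPACE-complete when each event sequence labels at most one accepting path. For a single zone with nonempty interior, three examples suffice to expose a failure. Without assuming convexity, we obtain a Kleene theorem: TREs define exactly the languages of timed automata whose feasible accepting paths have Monge zones.

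**Index Terms.** Timed regular expressions, Timed automata, Obscuration, Definability, Monge property

## I. Introduction

Asarin, Caspi and Maler [1] proved that timed regular expressions describe the languages of timed automata (TA) [2], provided that intersection and renaming are available. Neither operation can be dropped [1], [3]. Without them, the durations measured in a match are nested or disjoint, whereas two clocks can measure durations that partly overlap. In this paper, TRE always means an expression without these two operations.

Wang, An, Zhan, Zhang and Zhang [4] synthesize TREs from positive and negative examples. They found an obstacle with no untimed counterpart, which they call *obscuration*. A positive example may be separable from each negative example alone, yet not from all of them together. Their experiments draw examples from timed automata, and this suggests a question: **for which target systems can obscuration never occur?** They also leave open which timed automata match TREs in expressive power.

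One might expect any essential overlap between two constraints to be fatal. This is false. We show that what matters is an inequality between the constants. Our answer covers all convex languages of timed automata. These include every TA specification that imposes a conjunction of deadlines and separation times on each event sequence.

Earlier work relates one-clock automata to expressions [1], [5], or captures all timed automata by changing the syntax, for instance with coloured brackets [6]. Membership in subclasses of timed languages has been studied for determinism, where it is undecidable in general [7], [8]. We know of no earlier exact criterion for eliminating intersection, even from a single conjunction of constraints.

The closest mathematical work is in polyhedral combinatorics. Closed bounded zones with the Monge property are the *polypositroids* of Lam and Postnikov [9, Thm. 4.9]. Up to closure and translation, the finest full-dimensional simple TREs of [4] are the *positroid tiles* studied in [10]. Once this correspondence is noticed, our criterion for one closed bounded zone can be assembled from [9] and the theory of positroid subdivisions [11], [12]. That does not suffice for automata with loops, because the constants of the tiles grow with the length of the word. Our main technical step is a bound independent of the length. Related ideas are the noncrossing components of positroids [13] and the planar realization of Monge distances [14]. Our proofs do not use [9]–[14].

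**Contributions.**

- We show that a zone is TRE-definable exactly when it is Monge. If its constants are at most $M$, then constants up to $2M$ suffice, whatever the number of events (Theorem 1).
- For a TA with a convex language, we show that consistency of all finite samples implies that one TRE defines the language, and we construct that TRE (Theorem 2).
- We identify a class of timed automata that has exactly the power of TREs, permits overlapping constraints, and has a decidable membership problem (Theorems 3 and 4).
- We decide TRE-definability for TAs with a convex language, including nondeterministic ones (Theorem 4).

**Outline.** Section II gives an example, and Section III fixes notation. Section IV states the problems. Section V treats zones, and Section VI treats automata. Section VII contains case studies, and Section VIII concludes. All proofs are in the Appendix.

## II. Illustrative Example

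A job has three stages $a,b,c$ with durations $\delta_1,\delta_2,\delta_3$. It holds one lock during the first two stages and another during the last two. With an overall deadline $B$, its specification is
$$Z_B:\quad \delta_1+\delta_2\le3,\quad \delta_2+\delta_3\le 3,\quad \delta_2\le2,\quad \delta_1+\delta_2+\delta_3\le B .$$
For $B=4$ and $B=5$ alike, no constraint is redundant and the first two overlap.

Nevertheless, $Z_4$ is defined by the TRE
$$\langle \underline a\rangle_{[0,1]}\,\big\langle\langle \underline b\rangle_{[0,2]}\,\underline c\big\rangle_{[0,3]}\ \vee\ \Big\langle\big\langle\langle \underline a\rangle_{[1,\infty)}\,\underline b\big\rangle_{[0,3]}\,\underline c\Big\rangle_{[0,4]} .$$
Each branch checks two of the four constraints, and its bound on $\delta_1$ then implies the other two.

No TRE defines $Z_5$. Take the positive example $(1.4,1.5,1.4)$ and the negative examples $(1.6,1.5,1.4)$ and $(1.4,1.5,1.6)$. With integer bounds, only a restriction on $\delta_1+\delta_2$ excludes the first negative example, and only one on $\delta_2+\delta_3$ excludes the second. No match can use both.

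The difference between the two cases is whether $B+2\le 3+3$. This is an instance of the Monge inequality.

## III. Preliminaries

A *timed word* $(\sigma_1,\delta_1)\cdots(\sigma_n,\delta_n)$ consists of an event sequence $u\in\Sigma^n$ and delays $\delta_i\ge0$. We represent the delays by a *timing* $t=(t_0,\dots,t_n)$ with $t_i-t_{i-1}=\delta_i$, and call $0,\dots,n$ the *positions*. We do not fix $t_0$, so every set of timings is invariant under adding a constant to all coordinates. The *slice* $L_u$ of a timed language $L$ is its set of timings for $u$. The language is *convex* if all its slices are convex.

TREs are given by
$$\varphi:=\varepsilon\mid\underline\sigma\mid\langle\varphi\rangle_I\mid\varphi\cdot\varphi\mid\varphi\vee\varphi\mid\varphi^* .$$
Here $\underline\sigma$ matches $\sigma$ after any delay. The restriction $\langle\varphi\rangle_I$ keeps the words of $\varphi$ whose total duration lies in the interval $I$, which has endpoints in $\mathbb N\cup\{\infty\}$. The other operations have their usual meaning.

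**Definition 1 (Zones).** A *constraint* is an inequality $t_b-t_a\le m$ or $t_b-t_a<m$ with $a\ne b$ and $m\in\mathbb Z$. We draw it as an arrow $a\to b$ of weight $m$. A *system* is a finite set of constraints that includes the order constraints $t_{i-1}-t_i\le0$. Its solution set is a *zone*. It has *bound* $M$ if all weights lie in $[-M,M]$.

Pairs $\{i,k\}$ and $\{j,l\}$ *cross* if $i<j<k<l$. A system or graph is *noncrossing* if no two of its arrows or edges cross.

The closure $\overline Z$ of a nonempty zone is obtained by making all constraints non-strict. Its *difference bound matrix* is
$$D(a,b)=\sup_{t\in Z}(t_b-t_a)\in\mathbb Z\cup\{\infty\}.$$
This is the least weight of a directed path from $a$ to $b$ in the system.

Our timed automata read finite words and have no silent transitions. Guards are conjunctions of comparisons between a clock and a natural number, written in binary. A path $\pi$ determines a zone $Z_\pi$: each comparison links the position of the transition to the position where the clock was last reset, initially $0$. A TA is *conjunctive* if each event sequence labels at most one accepting path. Its slices are then zones.

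**Definition 2 (Cells).** Let $t$ be a timing. Let $T$ be a noncrossing graph on the positions that contains all pairs $\{i-1,i\}$. The *cell* of $t$ for $T$ consists of the timings $s$ such that, for every edge $\{a,b\}$ and every integer $m$, the numbers $s_b-s_a-m$ and $t_b-t_a-m$ have the same sign in $\{-,0,+\}$. The *$K$-cell* is defined in the same way, using only $|m|\le K$.

Cells and $K$-cells are relatively open zones, and each is defined by a TRE. Cells are languages of simple TREs in the sense of [4]. A word is *obscured* by a set of words if each of its cells meets that set. The following lemma restates facts from [1] and [4].

**Lemma 1.** The language of a TRE is accepted by a TA whose accepting paths have noncrossing systems. In particular, it contains a cell of each of its words.

A *face* of a convex set $X$ is a convex subset $F$ that contains every segment of $X$ whose relative interior meets $F$. The set $X$ is a face of itself. We write $\operatorname{ri}$ for the relative interior and $\operatorname{aff}$ for the affine hull. We use three standard facts [15, §§6, 18].

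- **(C1)** The relative interiors of the nonempty faces partition $X$, and each relatively open convex subset of $X$ lies in one of them. If such a subset meets a face, it lies in that face.
- **(C2)** $\operatorname{ri}\overline X=\operatorname{ri}X$.
- **(C3)** Every nonempty face satisfies $F=X\cap\operatorname{aff}F$.

## IV. Problem Formulation

### A. Problem Statements

A *sample* of $L$ is a pair of finite sets $\Omega_+\subseteq L$ and $\Omega_-$ with $\Omega_-\cap L=\emptyset$. It is *consistent* if some TRE accepts all of $\Omega_+$ and none of $\Omega_-$.

**Problem 1 (Consistency of all samples).** Given a TA with a convex language, decide whether every sample of that language is consistent.

**Problem 2 (Definability).** Given a TA with a convex language, construct a TRE for that language or report that none exists.

Convexity is an assumption on the input. It holds automatically for conjunctive automata.

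A word has finitely many cells. If none of the cells of some word of $L$ is contained in $L$, we can pick one negative example from each. By Lemma 1 the resulting sample is inconsistent. Hence:

$$\text{if all samples of $L$ are consistent, every word of $L$ has a cell contained in $L$.}\tag{1}$$

### B. Differences from Synthesis on a Finite Sample

**Growing constants.** A cell can enforce short constraints through a long one. If $n$ delays are each below $1$ and their sum exceeds $n-1$, then any two of them sum to more than $1$. A finite sample can use the constant $n-1$, but a single TRE cannot do so for all $n$.

**Nondeterminism.** Timed automata are not closed under complement. We need another way to recognize the cells contained in a language.

**Boundaries.** Consider the words of length four with $\delta_4>0$, together with those having $\delta_4=0$ and $(\delta_1,\delta_2,\delta_3)\in Z_5$. This set is convex and its closure is unconstrained, yet it has an obscured word. We must therefore examine every face.

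## V. Definability of Zones

Place the positions $0,\dots,n$ in order on a circle.

**Definition 3 (Monge zone).** A nonempty zone is *Monge* if
$$D(a,d)+D(b,c)\le D(a,c)+D(b,d)\tag{2}$$
whenever $a,b,c,d$ occur in this order around the circle, in either direction.

The arrows $a\to c$ and $b\to d$ cross, and (2) says that exchanging their heads does not increase their total weight. When neighbouring members of the quadruple coincide, (2) follows from the triangle inequality. We use these degenerate cases freely.

A failure of (2) can be seen in a single timing.

**Definition 4 (Clash).** A *clash* of a zone $Z$ consists of a point $p\in\overline Z$ and two crossing non-strict constraints $a\to c$ and $b\to d$. Both must hold throughout $\overline Z$ and be *tight* at $p$, that is, hold there with equality. In addition, $p_a-p_b\notin\mathbb Z$.

For example, $Z_5$ has a clash at the delays $(1.5,1.5,1.5)$.

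**Lemma 2.** A nonempty zone is Monge if and only if it has no clash. If it is not Monge, then for any system defining it there is a clash with $p\in(\frac12\mathbb Z)^{n+1}$ whose two constraints are non-strict versions of constraints of that system.

The next lemma lets us apply these notions to faces of slices.

**Lemma 3.** Let $X$ be a nonempty convex finite union of zones of bound $M$. Then $\overline X$ is defined by non-strict constraints of bound $M$, and $\operatorname{aff}X$ by equations $t_b-t_a=m$ with $m\in\mathbb Z$ and $|m|\le M$. Every face of $X$ is again a finite union of zones of bound $M$.

**Lemma 4.** Let $X$ be a convex finite union of zones.

(a) If the closure of some nonempty face of $X$ is not Monge, then some $t\in X$ has no cell contained in $X$.

(b) If $X$ has nonempty interior and $\overline X$ is not Monge, then some $t\in X$ is obscured by two timings outside $X$.

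For the converse we must find a suitable graph $T$ for each timing. Call a family of subsets of a cyclically ordered set *alternation-free* if there are no members $G,G'$ and four points, in cyclic order, lying alternately in $G\setminus G'$ and $G'\setminus G$. The following lemma is due to Raman and Singh [16]; see also [17]. We include a proof for completeness.

**Lemma 5.** For every alternation-free family on a finite set, there is a noncrossing graph in which each nonempty member induces a connected subgraph.

We apply this to sublevel sets of the functions $x\mapsto t_x+D(x,v)$. The resulting graph has descending paths to $v$, as in greedy routing on Delaunay triangulations [18]. To keep the constants small, we restrict each function to a window around $v$. The windows must be chosen so that they create no alternation.

Call a position $y$ a *forward gate* if $D(x,z)=D(x,y)+D(y,z)$ for all $x\le y\le z$. Call it a *backward gate* if the same holds for all $x\ge y\ge z$. Positions $0$ and $n$ are gates of both kinds.

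Set $\ell(v)=v$ if $v=0$ or $D(v-1,v)=\infty$. Otherwise let $\ell(v)$ be the largest forward gate below $v$. Set $r(n)=n$, and for $v<n$ let $r(v)$ be the smallest backward gate above $v$. The *window* of $v$ is $W_v=\{\ell(v),\dots,r(v)\}$.

**Lemma 6.** In a Monge zone of bound $M$, we have $|D(x,v)|\le M$ for all $v$ and all $x\in W_v$.

**Lemma 7 (Uncrossing).** Every point of a Monge zone of bound $M$ has a $2M$-cell contained in that zone.

**Theorem 1.** Let $Z$ be a nonempty zone of bound $M$, viewed as a language over one event sequence. The following are equivalent:

1. $Z$ is defined by a TRE.
2. Every sample of $Z$ is consistent.
3. $Z$ is Monge.
4. $Z$ is defined by a TRE with constants at most $2M$.

These conditions can be tested in polynomial time. If $Z$ has nonempty interior, it suffices in condition 2 to consider samples with one positive and two negative examples.

## VI. TRE Synthesis from Timed Automata

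### A. Constructing the Expression

Lemma 7 supplies one cell for each word, so a language may need infinitely many. Because their constants are bounded, they can be written with bounded nesting depth. Convexity then lets a finite automaton recognize the descriptions that lie inside the language.

**Lemma 8.** Let a TA with constants at most $K$ accept a convex language $L$. One can compute a TRE with constants at most $K$ whose language is contained in $L$ and contains every $K$-cell that is contained in $L$.

**Theorem 2.** Let a TA with constants at most $M$ accept a convex language $L$. The following are equivalent:

1. $L$ is defined by a TRE.
2. Every sample of $L$ is consistent.
3. The closure of every nonempty face of every slice of $L$ is Monge.
4. $L$ is defined by a TRE with constants at most $2M$.
5. $L$ is defined by a TRE in which rational interval endpoints are allowed.

When they hold, the TRE in condition 4 can be computed from the automaton.

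Condition 5 shows that a finer time unit never makes such a language definable, although it can make a particular sample consistent.

### B. A Kleene Theorem

Call a TA *Monge* if the zone of each accepting path is empty or Monge. By Lemma 2, this has an operational reading. Follow a feasible accepting path with its guards made non-strict. Whenever two crossing clock measurements both equal their guard constants, they must have started an integer time apart.

**Theorem 3.** A timed language, convex or not, is defined by a TRE if and only if it is accepted by a Monge TA. Both translations are effective.

### C. Decidability

**Theorem 4.**

(a) For TAs with a convex language, the conditions of Theorem 2 are decidable.

(b) Deciding whether an arbitrary TA is Monge is PSPACE-complete.

(c) A conjunctive TA has a TRE-definable language if and only if it is Monge. Deciding this is PSPACE-complete.

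Theorems 2 and 4 together solve Problems 1 and 2.

## VII. Case Studies

**Arrival constraints.** Fix $n$, and let $f:\{0,\dots,n\}\to\mathbb N$ be superadditive with $f(0)=0$. Require $t_j-t_i\ge f(j-i)$ for all $i<j$. Then $D(j,i)=-f(j-i)$ and $D(i,j)=\infty$, so (2) becomes
$$f(l-i)+f(k-j)\ge f(k-i)+f(l-j)\qquad(i<j<k<l).$$
Thus the traces of length $n$ are TRE-definable exactly when $f$ is convex. For a positive integer $P$ and $b\in\mathbb N$, the token bucket $f(m)=\max(0,P(m-b))$ passes this test. The sliding window $f(m)=P\lfloor m/2\rfloor$ fails it for $n\ge3$.

**Sporadic tasks.** Consider two independent tasks with minimum interarrival times $P_1,P_2\ge1$. On the release sequence $a_1a_2a_1a_2$, the release times
$$0,\quad P_1-\tfrac12,\quad P_1,\quad P_1+P_2-\tfrac12$$
give a clash. No TRE defines the release language, and three traces already form an inconsistent sample.

**An unbounded chain of overlaps.** For words of any length over one letter, require $\delta_i\le B$ for all $i$, $\delta_i+\delta_{i+1}\le3$ for odd $i$, and $\delta_i+\delta_{i+1}\ge1$ for even $i$. A conjunctive TA with three clocks accepts this language. Two crossing constraints share one delay. If $B=2$ and both are tight, that delay is both at least $1$ and at most $1$. There is no clash, so one TRE defines the language. If $B=3$, the delays $(2.5,0.5,0.5)$ give a clash, and no TRE does.

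## VIII. Concluding Remarks

For convex languages of timed automata, obscuration is the only obstacle to TRE-definability, and the Monge inequality determines when it occurs. A convex target model can therefore be tested before any examples are drawn.

For an automaton with a non-convex language, being Monge is sufficient for definability but not necessary, since a union of non-Monge zones can be definable. We have also not bounded the minimal length of the resulting expressions. How much length it costs to uncross a Monge zone is a natural next question for minimal synthesis.

## Appendix: Proofs of Lemmas and Theorems

We repeatedly use two facts.

**(P)** If two vertex-disjoint paths have crossing pairs of endpoints, then an edge of one crosses an edge of the other. This follows by drawing the edges as chords of the circle.

**(R)** The untimed projection of a TA language is effectively regular [2]. We apply this to event sequences annotated with finite data, such as a path, a set of positions, or the endpoints and weight of a constraint of fixed bound. Regular properties are effectively closed under Boolean operations and under quantification over annotations. Data for position $0$ is attached to the first letter. The empty word is trivial and is handled separately.

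### A. Proof of Lemma 1

Treat the two brackets of each time restriction as letters of their own, and take a finite automaton for the resulting regular expression. Give each restriction a clock.

Merge each event transition with any sequence of bracket transitions that follows it. An opening bracket resets its clock, and a closing bracket tests it. If both brackets of a pair lie in the same sequence, evaluate the test $0\in I$ at once. Brackets before the first event are absorbed into the choice of initial locations. Only finitely many distinct transitions arise.

The guards of an accepting path correspond to bracket pairs of a well-bracketed word, so they do not cross. If $t$ satisfies this system, then so does the cell of $t$ for the graph of the system. ∎

### B. Proof of Lemma 2

Given a clash, we have $D(a,c)=p_c-p_a$ and $D(b,d)=p_d-p_b$, and both are integers. Hence $p_d-p_a$ is not an integer, so $D(a,d)>p_d-p_a$. Adding $D(b,c)\ge p_c-p_b$ shows that (2) fails.

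Conversely, suppose that (2) fails. Then the four positions are distinct and the right side is finite. Choose $\theta\in\mathbb Z+\frac12$ with
$$D(a,c)-D(b,c)<\theta<D(a,d)-D(b,d).$$
For a large integer $N$, put
$$p_x=\min\{D(a,x),\ \theta+D(b,x),\ N+D(n,x)\}.$$
This is finite because of the order constraints. Each of the three functions satisfies $f(y)\le f(x)+D(x,y)$, and so does their minimum. Thus $p\in\overline Z$.

By the choice of $\theta$ and $N$, we have $p_c=D(a,c)$ and $p_d=\theta+D(b,d)$. Since $p_a\le0$ and $p_b\le\theta$, membership in $\overline Z$ forces $p_a=0$ and $p_b=\theta$.

Take shortest paths from $a$ to $c$ and from $b$ to $d$ in the given system. All their arrows are tight at $p$. So $p$ is integral on the first path and lies in $\mathbb Z+\frac12$ on the second. The paths are therefore vertex-disjoint, and (P) gives the two arrows. ∎

### C. Proof of Lemma 3

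The hyperplanes $t_b-t_a=m$, for integers $|m|\le M$, divide $\mathbb R^{n+1}$ into finitely many relatively open convex *regions*. Both $X$ and $\overline X$ are unions of regions, and by (C1) so are their faces. Each of these regions is a zone of bound $M$.

In a nonempty convex union of regions, a region of largest dimension spans the affine hull. That hull is therefore an intersection of our hyperplanes.

Finally, $\overline X$ is a convex finite union of polyhedra, so it is a polyhedron [15, §19]. By the preceding paragraph, each of its facets lies in one of our hyperplanes that does not contain $X$. The corresponding half-spaces, together with the equations of $\operatorname{aff}X$, define $\overline X$. ∎

### D. Proof of Lemma 4

(a) Let $F$ be the face, and take a clash of $\overline F$ at $p$ with arrows $a\to c$ and $b\to d$. Choose $t\in\operatorname{ri}F$ so close to $p$ that every difference of coordinates changes by less than $1$, and every non-integer difference stays in its open unit interval.

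Suppose that the cell $C$ of $t$ for some graph $T$ lies in $X$. By (C1), $C\subseteq F$. By the choice of $t$, we have $p\in\overline C$.

Let $T_p$ consist of the edges of $T$ on which $p$ has an integer difference. Raising all coordinates in one component of $T_p$ by a small amount keeps $p$ in $\overline C\subseteq\overline F$. If $a$ and $c$ lay in different components, raising the component of $c$ would violate $a\to c$. So $T_p$ contains a path from $a$ to $c$, and likewise one from $b$ to $d$. These paths are vertex-disjoint because $p_a-p_b\notin\mathbb Z$. By (P), $T$ has a crossing, a contradiction.

(b) Fix a system of non-strict constraints for $\overline X$, and take a clash at $p$ with arrows from this system. Let $G$ be the directed graph of its constraints that are tight at $p$. A cycle in $G$ would force an equation on all of $X$, so $G$ is acyclic. The two arrows lie in different components of $G$.

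Replace each arrow by a longest directed path in $G$ with the same endpoints. By (P), these paths contain crossing arrows, which we again call $a\to c$ and $b\to d$. Neither can be replaced by a longer directed path, so contracting both leaves $G$ acyclic.

Number the vertices of the contracted graph injectively, decreasing along arrows. This gives a vector $h$ whose only equal coordinates are $h_a=h_c$ and $h_b=h_d$. For small $\epsilon>0$, the point $q=p+\epsilon h$ has integer differences only on $\{a,c\}$ and $\{b,d\}$. Our two constraints are tight at $q$, and all others hold strictly. The others include the order constraints, which cross nothing.

For small $\eta>0$ and unit vectors $e_c,e_d$, put
$$t=q-\eta(e_c+e_d),\qquad t'=t+2\eta e_c,\qquad t''=t+2\eta e_d .$$
Then $t$ is interior to $\overline X$, so $t\in X$ by (C2). The timings $t'$ and $t''$ lie outside $\overline X$. A cell of $t$ contains $t'$ unless its graph contains $\{a,c\}$, and contains $t''$ unless its graph contains $\{b,d\}$. Its graph cannot contain both. ∎

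### E. Proof of Lemma 5

We use induction on the number of points. If all members are cyclic intervals, take the graph joining cyclically consecutive points.

Otherwise let $H$ be inclusion-minimal among the members that are not cyclic intervals. There are points $g_1,g_2\notin H$ such that the points of $H$ occur in the cyclic order
$$g_1,\ x_1,\dots,x_p,\ g_2,\ y_q,\dots,y_1\qquad(p,q\ge1).$$
The *left* side of a chord $x_iy_j$ is the open arc containing $g_1$. The other open arc is its *right* side. A member $G$ *blocks* the chord if it avoids both endpoints and meets both sides.

A blocker is not an interval and differs from $H$, so $G\setminus H\neq\emptyset$ by minimality. By alternation-freeness, $G\setminus H$ lies on one side only. Call $G$ a left or right blocker accordingly.

The chord $x_1y_1$ has no right blocker, since its left side avoids $H$. Among the chords without a right blocker, choose $x_iy_j$ with $i+j$ largest. We claim that it has no left blocker either.

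Suppose that $G$ is one, and take $\lambda\in G\setminus H$. The points of $G$ on the right side belong to $H$. By symmetry, assume that $x_k\in G$ for some $k>i$, and take the least such $k$. The chord $x_ky_j$ has a right blocker $G'$. Take $\rho\in G'\setminus H$.

The set $G'$ contains some $x_m$ with $i\le m<k$, since otherwise it would be a right blocker of $x_iy_j$. Now $\lambda,x_m,x_k,\rho$ are in cyclic order, with $\lambda,x_k\in G\setminus G'$ and $x_m,\rho\in G'\setminus G$. This contradiction proves the claim.

Apply induction to the restrictions of the family to the two closed sides of $x_iy_j$. The union of the two graphs is noncrossing. Each member either lies in one closed side or contains an endpoint of the chord, so it induces a connected subgraph. ∎

### F. Proof of Lemma 6

Delays are nonnegative, so for $a'\le a\le b\le b'$ we have
$$0\le D(a,b)\le D(a',b'),\qquad D(b',a')\le D(b,a)\le0. \tag{3}$$
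It therefore suffices to prove $D(\ell(v),v)\le M$ and $D(r(v),v)\ge-M$.

Assume $\ell(v)<v$. Let $[\alpha,\beta]$ be the maximal interval of positions containing $v-1$ and $v$ in which every $D(i,i+1)$ is finite. A shortest path from $\alpha$ to $\beta$ contains an arrow $y\to y'$ with $y<v\le y'$. Then $D(y,y')\le M$, so $\alpha\le y<y'\le\beta$ by (3). Also
$$D(\alpha,\beta)=D(\alpha,y)+D(y,\beta).$$

We show that $y$ is a forward gate. Let $x\le y\le z$. If $x<\alpha$ or $z>\beta$, both sides of the gate equation are infinite. Otherwise apply (2) to $(\alpha,x,y,\beta)$ and to $(x,y,z,\beta)$:
$$D(\alpha,\beta)+D(x,y)\le D(\alpha,y)+D(x,\beta),$$
$$D(x,\beta)+D(y,z)\le D(x,z)+D(y,\beta).$$
All terms are finite. Adding and cancelling gives $D(x,y)+D(y,z)\le D(x,z)$, and the triangle inequality gives equality. Hence $y\le\ell(v)$, and (3) yields $D(\ell(v),v)\le D(y,y')\le M$.

Now assume $v<n$. A shortest path from $n$ to $0$ contains an arrow $y\to y'$ with $y>v\ge y'$. Its weight equals $D(y,y')$, so $D(y,y')\ge-M$. The same two inequalities, with $\alpha=n$, $\beta=0$ and $x\ge y\ge z$, show that $y$ is a backward gate. Hence $r(v)\le y$, and $D(r(v),v)\ge D(y,y')\ge-M$. ∎

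### G. Proof of Lemma 7

Let $t$ be a point of the zone $Z$. For $x\in W_v$ put $f_v(x)=t_x+D(x,v)$. This function attains its minimum at $v$. For real $\rho$, put
$$B(v,\rho)=\{x\in W_v: f_v(x)\le\rho\}.$$

**Step 1: the relative position of two windows.** For $v<v'$ we have
$$\ell(v')=\ell(v)\ \text{ or }\ \ell(v')\ge v,\qquad\quad r(v)=r(v')\ \text{ or }\ r(v)\le v'. \tag{4}$$
Indeed, if $\ell(v')<v$, then $v$ is not a forward gate. By (3), $D(v-1,v)$ is then finite, so $\ell(v)$ is the largest forward gate below $v$, namely $\ell(v')$. The statement for $r$ is immediate from its definition. In particular, $\ell$ and $r$ are nondecreasing.

**Step 2: the sets $B(v,\rho)$ are alternation-free.** Sets with the same $v$ are nested. So let $B=B(v,\rho)$ and $B'=B(v',\rho')$ with $v<v'$. Define
$$g(x)=\begin{cases}-\infty & x\in W_v\setminus W_{v'},\\ D(x,v)-D(x,v') & x\in W_v\cap W_{v'},\\ +\infty& x\in W_{v'}\setminus W_v.\end{cases}$$
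Then $g<\rho-\rho'$ on $B\setminus B'$, and $g>\rho-\rho'$ on $B'\setminus B$.

Let $x,y\in W_v\cap W_{v'}$ lie on the same closed arc from $v$ to $v'$, with $y$ nearer to $v$. Inequality (2) for $(x,y,v,v')$ gives $g(y)\le g(x)$. So on the intersection of the windows, $g$ is nondecreasing along both arcs from $v$ to $v'$. By (4), there are four cases, in which we read positions from left to right.

- If both endpoints of the windows differ, their intersection lies in $[v,v']$, and $g$ is nondecreasing.
- If only the left endpoints differ, $g$ is nondecreasing up to $v'$ and nonincreasing afterwards.
- If only the right endpoints differ, $g$ is nonincreasing up to $v$ and nondecreasing afterwards.
- If the windows coincide, $g$ is nondecreasing along both arcs on its whole domain.

In each case $\{x:g(x)<\rho-\rho'\}$ is a cyclic interval of $W_v\cup W_{v'}$. It contains $B\setminus B'$ and avoids $B'\setminus B$, which excludes an alternation.

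**Step 3: descending paths.** Let $T$ be the graph given by Lemma 5, with all pairs $\{i-1,i\}$ added. We claim that every $x\in W_v$ has a path in $T$ to $v$, inside $W_v$, along which $f_v$ does not increase.

Use induction over the finitely many values of $f_v$. The set $B(v,f_v(x))$ is connected and contains $x$ and $v$. Follow a path in it from $x$ until reaching either $v$ or a vertex of smaller value. All earlier vertices have value $f_v(x)$. If we have not reached $v$, the induction hypothesis completes the path.

**Step 4: the cell lies in the zone.** Let $C$ be the $2M$-cell of $t$ for $T$, and let $s\in C$. A step from $a$ to $b$ on a descending path to $v$ satisfies
$$t_b-t_a\le D(a,v)-D(b,v).$$
By Lemma 6 the right side is an integer in $[-2M,2M]$, so $s$ satisfies the same inequality. Summing along the path gives
$$s_v-s_x\le D(x,v)\tag{5}$$
for all $x\in W_v$.

We extend (5) to all pairs by induction on $|x-v|$. Suppose that $x<\ell(v)$ and $D(x,v)$ is finite. Then $\ell(v)$ is a forward gate strictly between $x$ and $v$, and (5) is the sum of the inequalities for $(x,\ell(v))$ and $(\ell(v),v)$. For $x>r(v)$, use the backward gate $r(v)$ in the same way. Thus $C\subseteq\overline Z$.

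Finally, a strict constraint of $Z$ holds weakly on $C$ and strictly at $t\in C$. As $C$ is convex and relatively open, it holds strictly throughout $C$. So $C\subseteq Z$. ∎

### H. Proof of Theorem 1

The implications $4\Rightarrow1\Rightarrow2$ are immediate. Statement (1) and Lemma 4(a) give $2\Rightarrow3$. For $3\Rightarrow4$, Lemma 7 writes $Z$ as a union of $2M$-cells. There are finitely many such cells for a fixed length, and each is defined by a TRE with constants at most $2M$.

The matrix $D$ is computed by shortest paths, and (2) has $O(n^4)$ instances. The last assertion follows from Lemmas 4(b) and 1. ∎

### I. Proof of Lemma 8

**Codes.** A *type* is a condition $<m$, $=m$ or $>m$ on a duration, with $0\le m\le K$. A *code* is a well-bracketed word over $\Sigma$ and typed brackets such that:

- its nesting depth is at most $6(K+1)$;
- every pair of brackets encloses an event;
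- every event is immediately enclosed by a pair of type $=0$ or $>0$.

Reading brackets as time restrictions, a code $w$ with event sequence $u$ defines a relatively open zone $Z(w)$ of bound $K$.

Every $K$-cell has a code. Write its conditions as typed brackets. Delete each pair whose segment is nested strictly between two segments of the same type. The inclusion-minimal and inclusion-maximal segments of each type remain, and they imply the deleted conditions. Each of the $3(K+1)$ types now occurs at most twice in any nested chain.

**Good codes form a regular set.** Call $w$ *good* if $\emptyset\ne Z(w)\subseteq L_u$. Put $X=L_u\cap Z(w)$. We claim that $w$ is good exactly when $X\neq\emptyset$ and every non-strict constraint of bound $K$ that holds on $X$ also holds on $Z(w)$.

Necessity is clear. For sufficiency, $X$ is a convex finite union of zones of bound $K$. Lemma 3 gives $Z(w)\subseteq\overline X$, so $X$ and $Z(w)$ have the same closure. By (C2),
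$$Z(w)=\operatorname{ri}Z(w)=\operatorname{ri}X\subseteq L_u.$$

Because its depth is bounded, a code is a finite annotation of $u$. A TA with one clock per nesting level checks membership in $Z(w)$. Its product with the given TA checks membership in $X$. One more clock checks the violation of a marked constraint. By (R), the good codes form an effectively regular set.

**The expression.** Take a finite automaton for the good codes. For states $q,q'$ and depth $h$, we construct a TRE $\varphi^h_{qq'}$. It defines the union of the timed languages of all well-bracketed words of depth at most $h$ that lead from $q$ to $q'$.

Form a graph on the states, with an edge labelled $\underline\sigma$ for each event transition. If $h>0$, consider each opening transition $q\to q_1$ and each closing transition $q_2\to q'$ of the same type, with interval $I$. Add an edge from $q$ to $q'$ labelled $\langle\varphi^{h-1}_{q_1q_2}\rangle_I$. Kleene's construction on this graph yields $\varphi^h_{qq'}$. Where the empty language is needed, use $\langle\underline\sigma\rangle_{(0,0)}$.

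The required TRE is the union of the $\varphi^{6(K+1)}_{qq'}$ over initial $q$ and final $q'$. ∎

### J. Proof of Theorem 2

Each slice is a finite union of path zones of bound $M$. By Lemma 3, the closures of its nonempty faces are zones of bound $M$.

The implications $4\Rightarrow1\Rightarrow2$ are immediate, and $2\Rightarrow3$ follows from (1) and Lemma 4(a).

Assume condition 3, and let $t\in L_u$. By (C1), $t\in\operatorname{ri}F$ for a face $F$. Lemma 7 gives a $2M$-cell $C$ of $t$ inside $\overline F$. By (C1) and (C2),
$$C\subseteq\operatorname{ri}\overline F=\operatorname{ri}F\subseteq L_u .$$
Lemma 8 with $K=2M$ now computes a TRE for $L$. This proves condition 4.

Clearly $1\Rightarrow5$. Under condition 5, multiply all delays and constants by a common denominator. The scaled language is a convex TA language satisfying condition 1, and hence condition 3. Inequality (2) is invariant under scaling, so $L$ also satisfies condition 3. ∎

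### K. Proof of Theorem 3

A nonempty zone with a noncrossing system is Monge by Lemma 2. So the automaton of Lemma 1 is Monge.

Conversely, take a Monge TA with constants at most $M$, and give every transition its own letter. Each nonempty slice of the new language is a Monge zone. By Lemmas 7 and 8, we can compute a TRE for that language. Replacing each letter in the expression by the original event gives a TRE for the original language. This substitution is valid because a letter-to-letter map commutes with union, concatenation, star and time restriction. ∎

### L. Proof of Theorem 4

(a) Let $M$ bound the constants. Add a clock that is reset on every transition. Split transitions so that this clock is tested for $=0$ or $>0$, and so that every comparison is strict or an equation. The language is unchanged, and all path zones are now relatively open.

Below, $\pi$ and $\pi'$ range over accepting paths on $u$ with nonempty zones. This is a regular condition by (R). By (C1), $Z_\pi\subseteq\operatorname{ri}F_\pi$ for a unique face $F_\pi$ of $L_u$, and every nonempty face arises in this way. All equations and constraints below have bound $M$. We show that three properties are effectively regular.

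*A marked equation holds on $F_\pi$.* We claim that $t_b-t_a=m$ holds on $F_\pi$ exactly when it holds on $Z_\pi$ and there are no $t\in Z_\pi$ and set $Q$ of positions such that
$$|Q\cap\{a,b\}|=1\quad\text{and}\quad t\pm\epsilon\mathbf 1_Q\in L_u\ \text{ for all small }\epsilon>0. \tag{6}$$
If (6) holds, both perturbed points lie in $F_\pi$, so the equation fails there. Conversely, suppose that the equation holds on $Z_\pi$ but not on $F_\pi$. By Lemma 3, $\operatorname{aff}F_\pi$ is defined by difference equations. Positions $a$ and $b$ lie in different components of their graph. The component $Q$ of $a$ satisfies (6) for any $t\in Z_\pi$, because $t\in\operatorname{ri}F_\pi$.

There are finitely many path zones on $u$, and each is convex. So $t+\epsilon\mathbf 1_Q\in L_u$ for all small $\epsilon>0$ exactly when one path zone contains these points for all small $\epsilon>0$. This means that $t$ satisfies a modified system for that path. Each arrow $x\to y$ becomes strict if $y\in Q$ and $x\notin Q$, becomes non-strict if $x\in Q$ and $y\notin Q$, and is otherwise unchanged.

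A TA checks the modified system by remembering, for each clock, whether its last reset position is in $Q$. The negative perturbation is symmetric. Hence (R) applies.

*A marked constraint holds on $F_\pi$.* By (C3) and Lemma 3, $Z_{\pi'}\subseteq F_\pi$ exactly when every equation that holds on $F_\pi$ also holds on $Z_{\pi'}$. This is regular. By (C1), $F_\pi$ is the union of these zones $Z_{\pi'}$. So a constraint holds on $F_\pi$ exactly when it holds on each of them, which is again regular.

*The zone $\overline{F_\pi}$ is not Monge.* By Lemmas 2 and 3, this holds exactly when some half-integral $p$ satisfies every non-strict constraint valid on $F_\pi$, and two of those constraints form a clash at $p$.

Reduce each delay of $p$ that exceeds $M+1$ by an integer, to $M+\frac12$ or $M+1$. This preserves fractional parts, as well as the truth and tightness of all constraints of bound $M$. The delays of $p$ are then a finite annotation. A finite automaton can compare a marked difference of $p$ with a bounded constant, and can test whether it is an integer. So this property is regular too.

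Condition 3 of Theorem 2 says that the last regular set is empty, which is decidable.

(b) Order constraints cross nothing. By Lemma 2, the TA is not Monge exactly when some accepting path $\pi$ has $Z_\pi\neq\emptyset$ and a half-integral clash between two guard comparisons. As in (a), the delays at the clash can be taken to be at most $M+1$.

Guess $\pi$ one transition at a time. Maintain a clock region to verify $Z_\pi\ne\emptyset$. Separately, maintain half-integral clock values, capped at $M+1$, for a run along $\pi$ with non-strict guards.

Along the way, guess positions $i<j<k<l$ and two clocks. Check that at $k$ the first clock was last reset at $i$ and equals a constant with which it is compared. Check the same for the second clock with $j$ and $l$. One parity bit verifies that $p_j-p_i\notin\mathbb Z$. This takes polynomial space, so the problem is in PSPACE by Savitch's theorem.

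For hardness, we reduce from TA emptiness, which is PSPACE-complete [2]. From each accepting location, append four transitions that use two fresh clocks. In order, they reset the first clock, reset the second, test that the first is at most $1$, and test that the second is at most $1$. Make only the ends of these chains accepting, and give every transition its own letter.

The result is conjunctive. Every feasible accepting path has a clash in which the last three delays equal $\frac12$. So the new TA is Monge exactly when the original language is empty.

(c) A Monge TA has a definable language by Theorem 3. Conversely, let a conjunctive TA have a definable language. The zone of each feasible accepting path is a whole slice, so it is Monge by Theorem 2. The complexity follows from the proof of (b), whose reduction produces conjunctive automata. ∎
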